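\documentclass{llncs}
\usepackage{amsmath,amssymb}

\DeclareMathOperator{\KS}{C}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\prob}{Prob}
\DeclareMathOperator{\rep}{rep}
\DeclareMathOperator{\E}{E}
\newcommand{\eps}{\varepsilon}
\newcommand{\HH}{\mathcal{H}}

\begin{document}

\title{How Much Extraction Can\\ Constant-Depth Circuits Certify?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Balanced tables are the combinatorial form of Kolmogorov extractors. Musatov
derandomized them by weakening the balancing property until a constant-depth
circuit could test it. We ask how much extraction such a circuit can certify if
nothing is weakened. Consider tables
$\{0,1\}^n\times\{0,1\}^n\to\{0,1\}^m$ with $m\le 2n$, and constant-depth
circuits of size $2^{\poly(n)}$ that accept at least a $2^{-\poly(n)}$ fraction
of them. For independent inputs of min-entropy $k$, the largest output
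min-entropy that acceptance can guarantee, with polynomially small error, is
$mk/n\pm O(\log n)$. So, with logarithmic precision, these circuits can certify
that the entropy rate is preserved and cannot certify that it is improved. In
particular, they cannot certify Zimand's balanced or rainbow balanced tables
when $\min\{k,n-k\}=\omega(\log n)$.
\end{abstract}

\section{Introduction}

A Kolmogorov extractor takes two strings that are somewhat random and nearly
independent, and returns a string with more complexity per bit than either of
them. The notion goes back to Fortnow et al.~\cite{FHPVW}, and its relation to
statistical extractors was clarified in~\cite{HPV}. Zimand~\cite{Z09,Z10}
obtained nearly optimal parameters from balanced and rainbow balanced tables,
that is, from colourings of a square in which no large rectangle favours a small
set of colours. A random colouring has this property, but an exhaustive search
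for one takes exponential space.

Musatov~\cite{M12} built space-bounded Kolmogorov extractors by the ``naive
derandomization'' method of~\cite{M11,R11}. The method needs a constant-depth
circuit that accepts many tables, all of them good. Some output of the
Nisan-Wigderson generator is then good as well. Musatov remarked that the full
balancing property appears to be out of reach for such circuits, and required it
only for a list of ``relevant'' rectangles that depends on the space bound. A
similar remark about seeded extractors is made in~\cite{M11}.
Zimand~\cite{Z11} used a circuit that examines all sets of a given size, but it
is doubly exponential in the entropy of the inputs.

This leaves a quantitative question. Even if optimal balance cannot be tested,
a circuit might still certify some extraction on \emph{all} rectangles. Any
increase of the complexity rate would give an extractor that does not depend on
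the space bound. How much extraction can be certified?

We answer this with logarithmic precision. If the inputs have length $n$ and
complexity $k$, and the output has length $m\le2n$, then for independent inputs
the answer is $mk/n$ bits. A depth-two circuit achieves this amount, and no
constant-depth circuit of size $2^{\poly(n)}$ exceeds it. We also show that a
test for a list of rectangles may need size polynomial in the length of the list.
Finally, we give a generator that is good enough for naive derandomization
although none of its outputs improves the rate. These results concern what a
circuit can certify about a noticeable fraction of all tables. They do not
restrict explicit constructions such as~\cite{Li26}, and they do not say that the
tables printed by the original Nisan-Wigderson generator are unbalanced.

The threshold $mk/n$ is an analogue of the log-density threshold of Bhaskara et
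al.~\cite{BCCFV} for dense subgraphs. Our positive result uses caterpillars, as
in~\cite{BCCFV} and in the work of Bukh and Conlon~\cite{BC}. For a single colour
it is essentially the argument of Janzer, Sudakov and Tomon~\cite{JST}; we extend
it to palettes that depend on the row and to outputs longer than $n$. The main
contribution is the negative result. Its plan, which is to plant a random
structure and find the first gate that depends on it in a complicated way, is due
to Rossman~\cite{Ros08}, who planted cliques of constant size. Large monomials
computed by gates after planting also appear in Chukhin's recent bounds for
clique problems~\cite{Chu26}. Exponential bounds for some planted problems near
their information-theoretic thresholds were derived from sharp thresholds
in~\cite{GMZ}. Our planted rectangle is far from that regime: it would be
conspicuous to an unbounded observer, and all of its cells are recoloured.

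Sect.~\ref{pre} fixes the notation and quotes two theorems on constant-depth
circuits. Sect.~\ref{main} states the results, explains the idea and gives the
proofs.

\section{Preliminaries}\label{pre}

Throughout, $n\ge2$, $1\le k\le n$ and $1\le m\le2n$ are integers. We write
$N=2^n$, $K=2^k$, $M=2^m$ and $Q=2^q$. Logarithms are binary.

\subsection{Kolmogorov complexity}

We write $\KS(x)$ for the length of a shortest program that prints $x$ on a fixed
optimal machine, and $\KS^s(x)$ for the same quantity when the program must work
in space $s$. Thus $\KS^s(x)\ge\KS^\infty(x)=\KS(x)$. The dependency of $x$ and
$y$ is $\KS(x)+\KS(y)-\KS(x,y)$.

\subsection{Balanced tables}

A \emph{table} is a function $T\colon\{0,1\}^n\times\{0,1\}^n\to\{0,1\}^m$. Its
values are \emph{colours}, and a set of colours is a \emph{palette}. Rows and
columns are both called \emph{lines}. For a set $U$ of lines, $[U]$ denotes the
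set of cells whose row and column both belong to $U$. A \emph{$K$-rectangle} is
the set $[U]$ formed by $K$ rows and $K$ columns.

Let $q,\delta\ge0$. We call a table \emph{$(k,q,\delta)$-spread} if every palette
of at most $Q$ colours covers less than a $2^{-\delta}$ fraction of every
$K$-rectangle. By averaging, the same then holds for larger rectangles. The table
is \emph{$(k,q,\delta)$-rainbow spread} if this remains true when each row has its
own palette of at most $Q$ colours, and also when each column has its own. The
$(K,Q)$-balanced and $(K,Q)$-rainbow balanced tables of~\cite{M12} are the case
$\delta=m-q-1$. Here we assume $Q\le M/2$, as otherwise every table is balanced.

The parameter $q$ is the amount of randomness in the output. On independent
sources of min-entropy $k$, the output of a $(k,q,\delta)$-spread table is
$2^{-\delta}$-close to a distribution of min-entropy $q$. If the table is
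computable from $n$, then Zimand's argument~\cite{Z09} gives
$\KS(T(x,y))\ge q-O(1)$ for all $x$ and $y$ of complexity at least $k$ and
dependency at most $\delta-O(\log n)$. Rainbow spread tables play the same role
for strong extractors~\cite{Z10}. These facts motivate the definitions but are
not used in the proofs.

\subsection{Tests and Nisan-Wigderson generators}

Our circuits have negations and unbounded fan-in AND and OR gates. The size of a
circuit is the number of its wires. Let $S\ge2^n$. An \emph{$(h,S)$-test} is a
circuit of depth at most $h$ and size at most $S$ that reads the $mN^2$ bits of a
table and accepts at least a $1/S$ fraction of all tables. A test
\emph{certifies} a property if every table it accepts has this property.

\begin{theorem}[\cite{N91,NW94}]\label{nw}
For every constant $h$ and every integer $S\ge4$ there is a generator with seed
length $(\log S)^{O(1)}$ and output length $S$ that fools all circuits of depth
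$h$ and size $S$ with error at most $1/S$. Any bit of its output is computable
from the seed in space $(\log S)^{O(1)}$.
\end{theorem}

So if an $(O(1),2^{\poly(n)})$-test accepts a fraction $\alpha$ of all tables,
then it accepts at least a fraction $\alpha/2$ of the outputs of a generator with
seed length $\poly(n)$. This is the \emph{basic principle} of~\cite{M12}.

\subsection{Fourier spectrum of constant-depth circuits}

We identify $\{0,1\}^V$ with the family of subsets of $V$. A function $F$ on this
cube is written as $\sum_{W\subseteq V}\hat F(W)\chi_W$, where
$\chi_W(Z)=(-1)^{|W\cap Z|}$. We need Tal's sharpening of the theorem of Linial,
Mansour and Nisan.

\begin{theorem}[\cite{Tal}]\label{tal}
For every $h$ there is $c$ such that, if $F\colon\{0,1\}^V\to\{0,1\}$ has a
circuit of depth $h$ and size at most $S$, where $S\ge2$, then for all $j\ge1$
$$\sum_{|W|\ge j}\hat F(W)^2\le2e^{-j/\tau},\qquad\text{where }\tau=c(\log S)^{h-1}.$$
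\end{theorem}

\section{Main result}\label{main}

\subsection{Overview}

In a random table every $K$-rectangle has about $\min\{M,K^2\}$ colours, up to a
factor $\poly(n)$. Our main theorem says that a test can guarantee far fewer.

\begin{theorem}\label{limit}
For every $h$ there is $c$ such that every $(h,S)$-test accepts a table in which
some $K$-rectangle has at most $M^{k/n}(\log S)^c$ colours. Consequently, if
$$q+\delta\ge mk/n+c\log\log S,$$
then no $(h,S)$-test certifies that a table is $(k,q,\delta)$-spread or
$(k,q,\delta)$-rainbow spread.
\end{theorem}

This bound is attained by one circuit for all $k$ at once.

\begin{theorem}\label{test}
For all large $n$ and all $m\le2n$ there is a CNF of size $2^{\poly(n)}$ that
accepts at least $6/7$ of all tables and certifies the following for all $k$, $q$
and $\delta$.
\begin{enumerate}
\item[(a)] If $m\le n$ and $q+\delta\le mk/n-32\log n$, then the table is
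$(k,q,\delta)$-spread.
\item[(b)] If $m\le n$ and $q+2\delta\le mk/n-32\log n$, then it is
$(k,q,\delta)$-rainbow spread.
\item[(c)] If $q+2\delta\le mk/n-32\log n$, then it is $(k,q,\delta)$-spread.
\end{enumerate}
\end{theorem}

For $S=2^{\poly(n)}$ and $\delta=O(\log n)$ the largest certifiable $q$ is thus
$mk/n\pm O(\log n)$. This holds for spread tables with $m\le2n$ and for rainbow
spread tables with $m\le n$. For spread tables with $m\le n$ and arbitrary
$\delta$, the threshold is $mk/n-\delta\pm O(\log n)$. In the other cases our two
bounds differ by $\delta+O(\log n)$, and we do not determine the exact dependence
on $\delta$.

Substituting $\delta=m-q-1$ in Theorem~\ref{limit} confirms Musatov's remark.

\begin{corollary}
If an $(h,S)$-test certifies that a table is $(K,Q)$-balanced or $(K,Q)$-rainbow
balanced for some $Q\le M/2$, then $c\log\log S>m(n-k)/n-1$, where $c$ depends
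only on $h$.
\end{corollary}

The tables of~\cite{Z09,Z10,M12} have $m=2k-O(\log n)$ or $m=k-O(\log n)$. So size
$2^{\poly(n)}$ is insufficient whenever $\min\{k,n-k\}=\omega(\log n)$. For
constant $k/n\in(0,1)$ the size must be doubly exponential in $n$.

The circuit in~\cite{M12} has a separate block for each relevant rectangle. In
general such a list cannot be compressed more than polynomially. For a polynomial
$\varphi$ over $\mathbb F_{2^n}$, let $X_\varphi\subseteq\{0,1\}^n$ be the set of
$K$ strings obtained by appending to each $u\in\{0,1\}^k$ the first $n-k$ bits of
$\varphi(u0^{n-k})$. Let $\HH_t=\{X_\varphi\mid\deg\varphi<t\}$. This system has at
most $2^{nt}$ sets.

\begin{theorem}\label{list}
For every $h$ there is $c$ such that the following holds for all $\eta\in(0,1]$
and all even $t\ge8/\eta$. Every $(h,2^{\eta nt/8})$-test accepts a table in
which some rectangle with both sides in $\HH_t$ has at most $M^{k/n+\eta}(nt)^c$
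colours.
\end{theorem}

The bad tables can also be produced from short seeds.

\begin{theorem}\label{generator}
Fix $h$ and a polynomial $r(n)\ge n$. There is a generator of tables, with seed
length $\poly(n)$ and each output bit computable in polynomial space from $n$,
$k$, $m$ and the seed, that has two properties.
\begin{enumerate}
\item[(a)] An $(h,2^{r(n)})$-test that accepts a fraction $\alpha$ of all tables
accepts at least a fraction $\alpha/2$ of the outputs.
\item[(b)] Every output has a $K$-rectangle with at most $M^{k/n}\poly(n)$ colours.
\end{enumerate}
Moreover, let $k$, $m$ and a seed be computed from $n$ in space $s(n)$, where $s$
exceeds a fixed polynomial, and let $T$ be the resulting table. Then for some
constant $c$ and all $n$ there are $x,y\in\{0,1\}^n$ such that, for every
$s'\ge cs(n)$ including $s'=\infty$,
$$\KS^{s'}(x),\,\KS^{s'}(y)=k\pm O(\log n),\quad \KS(x,y)\ge2k,\quad
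\KS^{s'}(T(x,y))\le\frac{mk}n+O(\log n).$$
\end{theorem}

The argument of~\cite{M12} needs only the basic principle and computability in
polynomial space, so it can be run with this generator. The extractor it finds
for space bound $s$ then stops improving the rate once the bound is multiplied by
a suitable constant.

The last theorem treats the seeded setting of~\cite{M11}. Tests for such functions
are defined in the same way as for tables.

\begin{theorem}\label{seeded}
For every $h$ there is $c$ such that, for $1\le D\le N$, every $(h,S)$-test for
functions $\{0,1\}^n\times\{1,\dots,D\}\to\{0,1\}^m$ accepts a function that takes
at most $M^{k/n}(D\log S)^c$ values on $X\times\{1,\dots,D\}$ for some set $X$ of
size $K$.
\end{theorem}

\subsection{Proof idea}

Both bounds come from counting repeated colours in small subtables. There are
about $N^v$ ways to choose $v$ lines, and each repetition of a colour costs a
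factor of about $M$ in probability. So a random table has at most about $n/m$
repetitions per line in every small subtable. A CNF can check this. Likewise, a
random $K\times K$ table with $Q$ colours has at most about $k/q$ repetitions per
line. The two ratios coincide at $q=mk/n$.

If $q$ is smaller than this, then every $K$-rectangle with $Q$ colours contains a
small subtable with too many repetitions. We find it as a union of copies of one
tree-like pattern. This gives Theorem~\ref{test}.

If $q$ is larger, we hide a random $Q$-coloured rectangle in a random table. We
must show that no constant-depth circuit notices it, whatever the circuit looks
for. To do so we give every line a switch. Flipping a switch resamples the line,
and the hidden colour of a cell appears when both of its switches are on. Every
gate becomes a polynomial in the switches of the hidden rectangle. By
Theorem~\ref{tal}, it is unlikely that any gate has a monomial of medium degree.
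A binary gate at most doubles the degree, so all degrees stay small. It is also
unlikely that the output gate has a nonconstant monomial of small degree. Hence
the output does not change when all the switches are turned on.

\subsection{Repetitions in a random table}

For a set $U$ of lines, let $\rep(U)$ be the number of cells in $[U]$ minus the
number of colours on them.

\begin{lemma}\label{few}
Colour the cells of a $2^j\times2^j$ table independently and uniformly with $2^q$
colours. Let $t\ge2$ and $4\log t\le a<q$. With probability at least $6/7$, every
set $U$ of at most $t$ lines satisfies $(q-a)\rep(U)\le(j+4)|U|$.
\end{lemma}

\begin{proof}
Expose the at most $t^2$ cells of $[U]$ one by one. Given the past, a cell repeats
an earlier colour with probability at most $t^2/2^q$. Hence
$\prob\{\rep(U)\ge r\}\le(t^4/2^q)^r\le2^{-(q-a)r}$. So a set of $v$ lines violates
the inequality with probability at most $2^{-(j+4)v}$. There are at most
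$2^{(j+1)v}$ such sets, and $\sum_{v\ge1}8^{-v}=1/7$.\qed
\end{proof}

\subsection{A test that preserves the rate}

In this subsection we prove Theorem~\ref{test}. Let $n$ be large, and put
$$t=n^5,\qquad a=\lceil4\log t\rceil,\qquad n'=n+4,\qquad m'=m-a.$$
If $m\le a$, the hypotheses of (a)--(c) are never met, so assume $m'\ge1$. Call a
table \emph{generic} if
$$\Phi(U)=n'|U|-m'\rep(U)\ge0\quad\text{for all sets $U$ of at most $t$ lines.}$$
This is a conjunction of $2^{\poly(n)}$ conditions on $\poly(n)$ bits each, hence
a CNF of size $2^{\poly(n)}$. By Lemma~\ref{few} it accepts at least $6/7$ of all
tables.

\begin{lemma}\label{pattern}
Let $H$ be a set of at least $\sigma K^2$ cells in a $K$-rectangle of a generic
table, where $\sigma K\ge n^3$. Suppose that one of the following holds.
\begin{itemize}
\item $w=0$, $m\le n$, $G=1$, and all cells of $H$ have the same colour.
\item $w=1$, $m\le n$, $G\ge n^3$, and the colour of each cell of $H$ occurs at
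least $G$ times in its row of the rectangle.
\item $w=2$, $G\ge n^3$, and the colour of each cell of $H$ occurs at least $G$
times in the rectangle.
\end{itemize}
Then $\sigma G/K^w\le n^{31}M^{-k/n}$.
\end{lemma}

\begin{proof}
We define a pattern and count its copies in two ways.

\emph{The pattern.} Put $\rho=n'/m'$, so that $1/2<\rho\le n+4$. Start with a path
$u_0,\dots,u_{n+1}$. If $\rho\ge1$, attach
$\lfloor i\rho\rfloor-\lfloor(i-1)\rho\rfloor-1$ leaves to $u_i$ for each
$i\in[1,n]$. The resulting tree has $b$ edges, where $b=\lfloor n\rho\rfloor+1$ if
$\rho\ge1$ and $b=n+1$ otherwise. In both cases $n<b\le2n^2$. Give each vertex the
type ``row'' or ``column'' so that adjacent vertices have different types. Then
give each edge $w$ new \emph{private} vertices: a column if $w=1$, and a row and a
column if $w=2$. The pattern has $(1+w)b+1$ vertices.

The vertices $u_1,\dots,u_n$ are declared \emph{free}. If $\rho<1$, then $m>n$ and
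so $w=2$. In that case put $\beta=1/\rho-1\in(0,1)$, and also declare free the
private row of the edge $u_{i-1}u_i$ for each $i\in[1,n+1]$ with
$\lfloor i\beta\rfloor>\lfloor(i-1)\beta\rfloor$. All other vertices are
\emph{roots}. The number $A$ of free vertices is $n$ if $\rho\ge1$, and
$n+\lfloor(n+1)\beta\rfloor>(n+1)/\rho-2$ otherwise. In both cases
\begin{equation}\label{free}
A\le2n\qquad\text{and}\qquad\frac{A-1}b\ge\frac1\rho-\frac3n.
\end{equation}

A vertex \emph{touches} an edge if it is an end or a private vertex of that edge.
We claim that
\begin{equation}\label{touch}
\text{every nonempty set $J$ of free vertices touches more than $\rho|J|$ edges.}
\end{equation}
Split the path vertices of $J$ into maximal intervals. Different intervals touch
disjoint sets of edges. If $\rho\ge1$, an interval $u_{i+1},\dots,u_{i+j}$ touches
$\lfloor(i+j)\rho\rfloor-\lfloor i\rho\rfloor+1>j\rho$ edges. If $\rho<1$, it
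touches $j+1$ consecutive edges, which have fewer than $(j+1)\beta+1$ free private
vertices. Together with the interval this makes fewer than $(j+1)/\rho$ vertices.
Each remaining vertex of $J$ touches an edge of its own, and $1>\rho$. This
proves~(\ref{touch}).

Consider a type-preserving map, not necessarily injective, from the vertices of
the pattern to the lines of the rectangle. The two ends of an edge determine its
\emph{main cell}. For $w>0$ the edge also has a \emph{witness cell}. If $w=1$, this
is the cell in the row of the main cell and in the private column. If $w=2$, it is
the cell in the private row and the private column. We call the map a \emph{copy}
if all main cells lie in $H$, every witness cell has the colour of its main cell,
and all the main and witness cells are distinct.

\emph{There are many copies.} View $H$ as a bipartite graph on the $2K$ lines.
Repeatedly delete vertices of degree less than $\sigma K/2$. Fewer than
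$\sigma K^2$ edges disappear, so a nonempty subgraph of minimum degree at least
$\sigma K/2$ remains. Map the tree into this subgraph edge by edge, avoiding the
cells already used. Each step offers at least $\sigma K/2-2b\ge\sigma K/4$ main
cells and, if $w>0$, at least $G-2b\ge G/2$ witness cells. So there are at least
$(\sigma KG/8)^b$ copies.

\emph{Few copies share their roots.} Fix the images of the roots, and let $U$ be
the set of these lines. If $w=0$, add to $U$ the row and the column of one cell of
$H$. Then $|U|\le7n^2$ and $\Phi(U)\le7n^2n'$. As long as some copy with these
roots has a line outside $U$, add all its lines to $U$.

Consider one such step, and let $J$ be the set of vertices that the copy maps
outside the current $U$. They are all free, and at most $|J|\le2n$ lines are added.
Each edge touched by $J$ has its main or witness cell outside $[U]$. Add the cells
of these edges to $[U]$, one edge at a time. Every edge increases the difference
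between the number of cells and the number of colours by at least one. Indeed, for
$w>0$ it brings two cells of the same colour, at least one of them new, and for
$w=0$ it brings a new cell of a colour already present. Further cells cannot
decrease this difference. By~(\ref{touch}), $\rep(U)$ grows by more than
$\rho|J|$, so the integer $\Phi(U)$ strictly decreases.

After $7n^2n'+1$ steps we would have $\Phi(U)<0$ and $|U|=O(n^4)\le t$, which is
impossible in a generic table. So the process stops with $|U|\le t$, and at most
$t^A$ copies have the given roots.

\emph{Comparison.} We have shown that $(\sigma KG/8)^b\le K^{(1+w)b+1-A}\,t^A$.
Take $b$-th roots and use~(\ref{free}) together with $k/\rho\ge mk/n-a-8$:
$$\frac{\sigma G}{K^w}\le8t^2K^{-1/\rho+3/n}\le2^{a+14}\,t^2M^{-k/n}\le n^{31}M^{-k/n}.$$
The last inequality holds for large $n$.\qed
\end{proof}

Now put $\theta=2^{-\delta}$ and take a generic table. Suppose that the palette, or
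the palettes of the rows, cover at least $\theta K^2$ cells of a $K$-rectangle.

In case~(a) some colour covers at least a fraction
$\sigma=\theta/Q\ge n^{32}M^{-k/n}$ of the rectangle. Since $M^{k/n}\le K$, we have
$\sigma K\ge n^3$. This contradicts the lemma with $w=0$.

In case~(b) take $w=1$, and in case~(c) take $w=2$. Put $G=\theta K^w/(2Q)$.
Discard the covered cells whose colour occurs fewer than $G$ times in their row of
the rectangle (if $w=1$) or in the whole rectangle (if $w=2$). At most
$\theta K^2/2$ cells are lost, so the rest form a set $H$ with $\sigma=\theta/2$.
The hypotheses imply $q+2\delta\le wk-32\log n$, which gives $G\ge n^3$ and
$\sigma K\ge n^3$. But
$$\sigma G/K^w=\theta^2/(4Q)\ge n^{32}M^{-k/n}/4,$$
which again contradicts the lemma. Palettes of columns are treated symmetrically.
Theorem~\ref{test} is proven.

\subsection{Patches that tests do not notice}

A \emph{patch} $(\Pi,P)$ consists of a set $\Pi$ of lines and a colouring $P$ of
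$[\Pi]$. We write $T\triangleleft P$ for the table $T$ overwritten by $P$ on
$[\Pi]$. Call a random patch \emph{$(t,\gamma)$-thin} if, for every nonempty set
$U$ of at most $t$ lines and every colouring $p$ of $[U]$,
$$\prob\{U\subseteq\Pi\text{ and }P|_{[U]}=p\}\le\gamma^{|U|}M^{-|[U]|}.$$
This condition involves only small subtables. The patch as a whole may be very far
from uniform.

\begin{lemma}\label{thin}
For every $h$ there is an integer $c$ such that the following holds with
$B=(\log S)^c$. Let an $(h,S)$-test $f$ accept a fraction $\alpha$ of all tables.
Let $(\Pi,P)$ be a $(2\ell,\gamma)$-thin random patch, where $\ell\ge2$ is an
integer and $\gamma B\le\eps\le1/2$. If $T$ is a uniformly random table
independent of the patch, then
$$\bigl|\prob\{f(T\triangleleft P)=1\}-\alpha\bigr|\le4\eps(\alpha+S\eps^\ell).$$
\end{lemma}

\begin{proof}
Let $V$ be the set of all lines. Take four uniformly random tables $T^{00}$,
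$T^{01}$, $T^{10}$, $T^{11}$, independent of each other and of the patch. For
$Z\subseteq V$ define a table $T_Z$ as follows. A cell takes its colour from
$T^{ij}$, where the bit $i$ tells whether its row is in $Z$ and the bit $j$ tells
whether its column is in $Z$. Each $T_Z$ is uniformly distributed. For a Boolean
function $g$ of a table and for $U\subseteq V$, put
$$\Delta_U(g)=\sum_{Z\subseteq U}(-1)^{|U\setminus Z|}g(T_Z).$$
This integer is the coefficient of $\prod_{u\in U}z_u$ in the multilinear
polynomial representing $Z\mapsto g(T_Z)$, where $z_u\in\{0,1\}$ indicates
$u\in Z$.

\emph{Step 1: few coefficients are nonzero.} Let $g$ have a circuit of depth at
most $h$ and size at most $S$, and let it accept at most a fraction
$\mu\in[1/S,1]$ of all tables. We claim that for every $v\ge1$
\begin{equation}\label{coef}
\sum_{|U|=v}\prob\{\Delta_U(g)\ne0\}\le2\mu B^v.
\end{equation}
Write $F(Z)=g(T_Z)$. When the four tables are fixed, each bit of $T_Z$ depends on
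only two variables $z_u$. So $F$ has a circuit of depth $h+3$ and size $S^{O(1)}$,
and Theorem~\ref{tal} applies to it with $\tau=(\log S)^{O(1)}$.

For any fixed $Y\subseteq V$ the families $(T_{Y\triangle Z})_Z$ and $(T_Z)_Z$ have
the same distribution, because the shift by $Y$ only permutes the four independent
colours of each cell. Therefore $\Delta_U(g)$ has the same distribution as
$$\sum_{Z\subseteq U}(-1)^{|U\setminus Z|}F(Y\triangle Z)
=(-2)^{|U|}\sum_{W\supseteq U}\hat F(W)\chi_W(Y)$$
with a uniformly random $Y$. A nonzero integer has square at least one, so
Parseval's identity gives
$$\sum_{|U|=v}\prob\{\Delta_U(g)\ne0\}
\le4^v\E\sum_W\binom{|W|}v\hat F(W)^2=4^v\sum_{j\ge v}\binom{j-1}{v-1}w_j,$$
where $w_j=\E\sum_{|W|\ge j}\hat F(W)^2$ and the expectation is over the four
tables. We have $w_j\le\mu$ by Parseval's identity and $w_j\le2e^{-j/\tau}$ by
Theorem~\ref{tal}. With $\lambda=1/\log(2S)$ we get $(2/\mu)^\lambda\le2$, and hence
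$$w_j\le\mu^{1-\lambda}\bigl(2e^{-j/\tau}\bigr)^\lambda\le2\mu e^{-j\lambda/\tau}.$$
Finally,
$\sum_{j\ge v}\binom{j-1}{v-1}e^{-j\lambda/\tau}=(e^{\lambda/\tau}-1)^{-v}\le(\tau/\lambda)^v$.
So~(\ref{coef}) holds as soon as $B\ge4\tau/\lambda$. This determines $c$.

\emph{Step 2: inserting the patch.} Define $T^*_Z$ and $\Delta^*_U(g)$ in the same
way, with $T^{11}\triangleleft P$ in place of $T^{11}$. The coefficient
$\Delta_U(g)$ depends on $T^{11}$ only through its restriction to $[U]$. If
$U\subseteq\Pi$ and $P|_{[U]}=p$, then $\Delta^*_U(g)$ is the value that
$\Delta_U(g)$ takes when this restriction is $p$. Thus for $1\le|U|\le2\ell$
thinness gives
\begin{align}
\prob\{U\subseteq\Pi,\ \Delta^*_U(g)\ne0\}
&\le\gamma^{|U|}\sum_pM^{-|[U]|}\prob\{\Delta_U(g)\ne0\mid T^{11}|_{[U]}=p\}\nonumber\\
&=\gamma^{|U|}\prob\{\Delta_U(g)\ne0\}.\label{change}
\end{align}
Let $g^*$ be the multilinear polynomial representing $Z\mapsto g(T^*_Z)$ on the
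subsets of $\Pi$. Its coefficients are the numbers $\Delta^*_U(g)$ with
$U\subseteq\Pi$. By~(\ref{coef}) and~(\ref{change}), for $1\le v\le2\ell$,
\begin{equation}\label{monomial}
\prob\{g^*\text{ has a monomial of degree }v\}\le2\mu\eps^v.
\end{equation}

\emph{Step 3: the degree cannot jump.} Replace every AND and OR gate of $f$ by a
chain of binary gates. There are at most $S$ binary gates. Each computes the AND
or the OR of some inputs of an original gate, so its function still has a circuit
of depth at most $h$ and size at most $S$. By~(\ref{monomial}) with $\mu=1$, the
probability that some binary gate has a monomial of degree in $(\ell,2\ell]$ is at
most $4S\eps^{\ell+1}$. By~(\ref{monomial}) with $\mu=\alpha$, the probability that
$f^*$ has a monomial of degree in $[1,\ell]$ is at most $4\alpha\eps$.

Suppose that neither event occurs. The input bits have degree at most $2\le\ell$,
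and negations do not increase the degree. If both inputs of a binary gate have
degree at most $\ell$, then the gate has degree at most $2\ell$, and therefore at
most $\ell$. By induction $\deg f^*\le\ell$, so $f^*$ is constant. In particular,
$f(T^*_\emptyset)=f(T^*_\Pi)$.

Now $T^*_\emptyset=T^{00}$ is accepted with probability $\alpha$. On the other
hand, $T^*_\Pi=T_\Pi\triangleleft P$, and $T_\Pi$ is uniform given the patch. So
$T^*_\Pi$ is distributed as $T\triangleleft P$, and the lemma follows.\qed
\end{proof}

\subsection{A thin patch with few colours}\label{patch}

Fix $h$ and $S$, and take $B$ from Lemma~\ref{thin}. From now on $t\ge4$ is an even
integer, $\eta\ge0$, and
$$a=\bigl\lceil\max\{4\log t,\ 6+\log B\}\bigr\rceil,\qquad
q=\bigl\lceil(k/n+\eta)m\bigr\rceil+5a.$$
Note that $Q\le M^{k/n+\eta}(t\log S)^{O(1)}$, where the constant depends only on
$h$.

Assume that $q<m$. Choose the following objects uniformly and independently:
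\begin{itemize}
\item two polynomials $\varphi_1$, $\varphi_2$ of degree less than $t$ over
$\mathbb F_{2^n}$;
\item a function $R\colon\{0,1\}^k\times\{0,1\}^k\to\{0,1\}^q$;
\item a function $\psi\colon\{0,1\}^q\to\{0,1\}^{m-q}$.
\end{itemize}
Let $\Pi$ consist of the lines of the rectangle
$X_{\varphi_1}\times X_{\varphi_2}$. For a cell $(x,y)$ of this rectangle, let $z$
be the value of $R$ on the $k$-bit prefixes of $x$ and $y$, and let $P(x,y)$ be the
concatenation of $z$ and $\psi(z)$. The patch is always a $K$-rectangle with at
most $Q$ colours and with both sides in $\HH_t$.

\begin{lemma}\label{accept}
Suppose that $q<m$ and $\log S\le t(1+\eta n/8)$. If an $(h,S)$-test accepts a
fraction $\alpha$ of all tables, and $T$ is a uniformly random table independent of
the patch, then the test accepts $T\triangleleft P$ with probability at least
$9\alpha/14$.
\end{lemma}

\begin{proof}
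Let $\mathcal E$ be the event that $R$ satisfies the conclusion of Lemma~\ref{few}
with $j=k$. Its probability is at least $6/7$. We first show that the patch is thin
when conditioned on $\mathcal E$.

Fix a set $U$ of $v$ lines, where $1\le v\le t$, and a colouring $p$ of its $e$
cells that uses $e-r$ colours. Consider the event that $U\subseteq\Pi$, that
$P|_{[U]}=p$ and that $\mathcal E$ holds. It is empty unless the rows in $U$ have
distinct $k$-bit prefixes, the same is true of the columns, and the colours of $p$
have distinct $q$-bit prefixes. In that case the corresponding subtable of $R$ has
exactly $r$ repetitions, so the event is also empty unless $r\le(k+4)v/(q-a)$.

The values of a random polynomial of degree less than $t$ are $t$-wise independent.
Hence $U\subseteq\Pi$ has probability at most $(K/N)^v$. The colouring $p$
prescribes $e$ values of $R$ and $e-r$ values of $\psi$. So our event has
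probability at most
$$(K/N)^v\,Q^{-e}\,(Q/M)^{e-r}=(K/N)^v\,(M/Q)^r\,M^{-e}.$$
Conditioning on $\mathcal E$ costs a factor of at most $7/6\le2^v$. The conditioned
patch is therefore $(t,\gamma)$-thin with
$$\log\gamma=1+k-n+(k+4)\,\frac{m-q}{q-a}.$$

We now estimate $\gamma$. From $q<m$ we get $5a<m(1-k/n)\le2n$, so
$n_1=n+4-a\ge n/2$. Put $\kappa=(k+4)/n_1$. Since $a\ge4$,
$$m\Bigl(\kappa-\frac kn\Bigr)=\frac{m\,(4(n-k)+ak)}{n\,n_1}\le\frac{ma}{n_1}\le4a.$$
Thus $q-a\ge(\kappa+\eta)m$ and $0<m-q\le(1-\kappa-\eta)m$. It follows that
$$(k+4)\,\frac{m-q}{q-a}\le\frac{k+4}\kappa\,(1-\kappa-\eta)=n-k-a-\eta n_1.$$
Since $B\le2^{a-6}$, we obtain $\gamma B\le\eps$ for $\eps=2^{-5-\eta n/2}$.

Apply Lemma~\ref{thin} with $\ell=t/2$. The assumption on $S$ gives
$\eps^\ell\le S^{-2}$, so $S\eps^\ell\le\alpha$. Conditioned on $\mathcal E$, the
test accepts with probability at least $\alpha-8\eps\alpha\ge3\alpha/4$. It remains
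to multiply by $6/7$.\qed
\end{proof}

\subsection{Completion of the proofs}

\paragraph{Proof of Theorem~\ref{limit}.}
Take $\eta=0$ and $t=2\lceil\log S\rceil$ in Sect.~\ref{patch}. Then
$Q\le M^{k/n}(\log S)^c$ for a constant $c$ depending on $h$. If $q\ge m$, any
accepted table will do. Otherwise Lemma~\ref{accept} shows that the test accepts
some patched table. This proves the first claim. For the second, let $q$ and
$\delta$ be as in the theorem. Our rectangle has at most $2^{q+\delta}$ colours,
and after increasing $c$ by one it has at most $2^{q+\delta-1}$. Its
$\lfloor2^q\rfloor$ most popular colours then cover at least a $2^{-\delta}$
fraction of it. So the table is not $(k,q,\delta)$-spread, and hence not
$(k,q,\delta)$-rainbow spread.\qed

\paragraph{Proof of Theorem~\ref{list}.}
Use the given $\eta$ and $t$ together with $S=2^{\eta nt/8}\ge2^n$. Then
$Q\le M^{k/n+\eta}(nt)^{O(1)}$. The case $q\ge m$ is again trivial. In the other
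case Lemma~\ref{accept} applies, and the patch has both sides in $\HH_t$.\qed

\paragraph{Proof of Theorem~\ref{generator}.}
Take $S=2^{r(n)}$, $\eta=0$ and $t=2\lceil r(n)\rceil$, so that
$Q\le M^{k/n}\poly(n)$. If $q\ge m$, use the generator of Theorem~\ref{nw} with
error $1/(2S)$, together with the first $K$ rows, the first $K$ columns and the
palette of all colours.

Otherwise, view $T\triangleleft P$ as a function of one random string that lists
$T$, $\varphi_1$, $\varphi_2$, $R$ and $\psi$. Any bit of $T\triangleleft P$ is
found in polynomial time by reading $\poly(n)$ bits of this string adaptively. So
each bit is a DNF of size $2^{\poly(n)}$ in that string. A test composed with these
DNFs has constant depth and size $2^{\poly(n)}$. Replace the random string by the
output of a generator from Theorem~\ref{nw} that fools such circuits with error
$1/(7S)$. By Lemma~\ref{accept} the test accepts with probability at least
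$9\alpha/14-\alpha/7=\alpha/2$, which is~(a). Every table obtained in this way
contains a patch, which is~(b).

In both cases the sides of the rectangle, and a palette of at most $Q$ colours
covering it, can be enumerated in polynomial space from the seed. Let $k$, $m$ and
the seed be computed from $n$ in space $s$. Then in space $O(s)$ every line of the
rectangle has complexity at most $k+O(\log n)$, and every colour on it has
complexity at most $mk/n+O(\log n)$. Among its $2^{2k}$ cells choose $(x,y)$ with
$\KS(x,y)\ge2k$. Then $\KS(x)\ge\KS(x,y)-\KS(y)-O(\log n)\ge k-O(\log n)$, and the
same holds for $y$. These lower bounds remain valid under any space bound.\qed

\paragraph{Proof of Theorem~\ref{seeded}.}
Repeat the proof of Theorem~\ref{limit}, taking the $N$ values of the first
argument as the only lines and setting $[U]=U\times\{1,\dots,D\}$. Three changes
are needed. In Lemma~\ref{thin} we use two random functions $T^0$ and $T^1$ instead
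of four tables, and patch $T^1$; each input bit now depends on one variable $z_u$.
In Lemma~\ref{few} a set of $t$ lines has at most $tD$ cells, so $4\log t$ is
replaced by $2\log(tD)$, both there and in the definition of $a$. In the patch we
use one polynomial and a function
$R\colon\{0,1\}^k\times\{1,\dots,D\}\to\{0,1\}^q$. All the estimates stay the same,
and now $Q\le M^{k/n}(D\log S)^{O(1)}$.\qed

\end{document}
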